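# Estimating Malware Detection Metrics Without Ground Truth Under Unknown Dependence: The Exact Number of Detectors Needed

Claude

*Autonomous unpublished manuscript*

***Abstract*— Du, Sun, Chen, Cho and Xu proved that majority-vote estimators of five malware detection metrics are asymptotically normal. Their result assumes independent detectors, and its limits are biased. We let each detector depend on up to $d$ others through an unknown graph, and we construct estimators whose normal limits are centered at the true metrics. We also determine exactly how many detectors this takes. For Markov random field dependence, $2\lfloor 4(d+1)/3\rfloor+1$ informative detectors are necessary and sufficient. For dependency graphs, the number is $4d+3$ for even $d$ and $4d+1$ for odd $d$. For unknown vendor groups, it is $2d+3$. With fewer detectors, no estimator is consistent throughout the model. In the Markov case, the estimated error probabilities attain the Cramér–Rao variance of the model in which the graph is known.**

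## I. Introduction

Malware detectors usually have to be evaluated on files whose true labels are unavailable. The only evidence is then the agreement among the detectors. This evidence is hard to interpret, because two detectors may agree by being accurate or by sharing technology.

Du *et al.* [1] treat the task as statistical estimation. They assume that (i) a detector's error probabilities do not vary across files and (ii) the detectors decide independently. Their main result [1, Theorem 2] gives normal limits for the error probabilities and predictive values measured against the majority vote. The limits are not centered at the true values, and their adjusted estimators come without a limit theorem. They leave open both the weakening of the assumptions and the analysis of the remaining bias.

Under (i) and (ii), likelihood and moment methods remove the bias [2]–[4]. Identification is also well studied when the dependence structure is known [5], [6]. When it is unknown and has degree $d$, the closest results give sufficient conditions that call for order $d^2$ detectors [7] or order $d^3$ detectors [8], or for a detector that is independent of all the others [9]. To our knowledge, the exact requirement has not been determined before.

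### A. Key Contribution

1) For three notions of dependence, we find the exact number of detectors at which the five metrics become identifiable (Theorem 1). The result covers every admissible parameter value, not only generic ones. The central case is Markov dependence, where the answer is about $8d/3$.
2) From that number on, we give asymptotically normal estimators with no asymptotic bias, and below it we rule out consistency (Theorem 2). This is our improvement of [1, Theorem 2], whose setting is $d=0$.
3) For dependency graphs with at least $4d+3$ detectors, we give a polynomial-time estimator with a finite-sample guarantee. It also permits file-specific error probabilities (Theorem 3).

Section II defines the models, and Section III contains the estimators and theorems. Section IV evaluates the thresholds for a realistic panel. Sections V–VII give a discussion, related work and the conclusion. The proofs are in the Appendix.

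*Notations:*

- $m,n$: the numbers of files and detectors
- $a_i$: the fixed, unknown label of file $i$, with $1$ meaning malicious; $m_1=\sum_i a_i$
- $P_c$: the law of the vector $X\in\{0,1\}^n$ of decisions on a file of class $c$
- $\pi_1$, $\pi_0=1-\pi_1$: the class proportions
- $Q_c=\pi_cP_c$ and $Q=Q_0+Q_1$; $\hat Q$ is the empirical law of the $m$ decision vectors
- $x^j$, $x^{jk}$: the vector $x$ with coordinate $j$, or coordinates $j$ and $k$, flipped

## II. Problem Statement and a Characterization

### A. Problem Statement

*Definition 1 (Metrics):* A *configuration* is a triple $\omega=(\pi_1,P_0,P_1)$. Its metric vector $\theta$ consists of $\pi_1$ and, for $1\le j\le n$,

$$p_{+j}=P_0(X_j=1),\quad p_{-j}=P_1(X_j=0),\quad q_{+j}=\frac{Q_1(X_j=1)}{Q(X_j=1)},\quad q_{-j}=\frac{Q_0(X_j=0)}{Q(X_j=0)}.$$

*Assumption 1 (Sampling):* The decision vectors of different files are independent, and that of file $i$ has law $P_{a_i}$.

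Call a nowhere-zero function $f$ on a cube *separable in $jk$* if

$$f(x)f(x^{jk})=f(x^j)f(x^k)\quad\text{for all }x.$$

Equivalently, $f(x^j)/f(x)$ does not depend on $x_k$. For a positive law, this says that $X_j$ and $X_k$ are independent given the other coordinates. Separability is preserved by products and quotients.

*Assumption 2 (Bounded Unknown Dependence):* We have $0<\pi_1<1$, and one of the following holds for some graph $G$ on the detectors with maximum degree at most $d$.

- *Markov model.* Both $P_0$ and $P_1$ are positive and are separable in every non-edge of $G$. The ratio $P_1/P_0$ is strictly increasing in every coordinate.
- *Dependency-graph model.* Under each $P_c$, the vectors $X_S$ and $X_{S'}$ are independent whenever $S$ and $S'$ are disjoint and no edge joins them. Also, $p_{+j}+p_{-j}<1$ for all $j$.
- *Vendor model.* The dependency-graph model holds, and $G$ is a disjoint union of cliques.

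Such configurations are called *admissible*. The analyst knows the model type and the bound $d$, but not $G$.

*Remark 1:* The inequalities say that the detectors are informative: an alarm is evidence of malice. Some such condition is unavoidable, since exchanging the classes leaves $Q$ unchanged. Along the edges, dependence may be arbitrarily strong, of any order, and different in the two classes.

### B. A Characterization

Let $N=2L+1$, where

$$L=\begin{cases}\lfloor 4(d+1)/3\rfloor&\text{in the Markov model},\\ 2d+1&\text{in the dependency-graph model with $d$ even},\\ 2d&\text{in the dependency-graph model with $d$ odd},\\ d+1&\text{in the vendor model}.\end{cases}$$

***Theorem 1:*** *In each model, $Q$ determines $\theta$ among all admissible configurations if and only if $n\ge N$. Moreover:*

1) *In the Markov model with $n\ge N$, $Q$ determines the whole configuration.*
2) *In the Markov model with $n<N$, there are two admissible configurations with the same $Q$ whose values of $\pi_1$ differ by at least $1/43$.*
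3) *In the other two models with $n<N$, prescribe any values with $0<\pi_1<1$ and $0<p_{+j}<1-p_{-j}<1$. Some admissible configuration with these values shares its $Q$ with another in which $\pi_1$ and all the $p_{\pm j}$ are different.*

*Remark 2:* The usual route to uniqueness uses three detectors that are independent under both competing explanations. Guaranteeing such a triple takes about $4d$ detectors. In the Markov model we go below this by showing that an ambiguity forces a linear relation among three of the class laws. The relation can hold on at most $4(d+1)/3$ detectors, and a cross-ratio identity attains this bound.

## III. Estimators for Dependent Detectors

### A. Methodology

We proceed in three steps.

- Step 1: For each graph $G$, build a smooth map $\Psi_G$ that recovers $\theta$ from $Q$ when $G$ is correct.
- Step 2: Select a graph $\hat G$ from the data and set $\hat\theta=\Psi_{\hat G}(\hat Q)$.
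- Step 3: Use Theorem 1 to derive the limit law of $\hat\theta$.

Whenever a formula is undefined, the estimate is set to zero.

### B. Designing Estimators for a Given Graph

We use the classical moment method for three independent detectors; see [3]. Let $\mu_j$, $C_{jk}$ and $K_{jkl}$ be the means, covariances and third mixed central moments under $Q$. Put

$$g=\sqrt{\pi_0\pi_1},\qquad u_j=g(1-p_{+j}-p_{-j}),\qquad z_c=\frac{c-\pi_1}{g},\qquad \gamma=\frac{1-2\pi_1}{g}.$$

The variable that equals $z_c$ with probability $\pi_c$ has first three moments $0,1,\gamma$. The mean of $X_j$ in class $c$ is $\mu_j+u_jz_c$. Hence $C_{jk}=u_ju_k$ for a pair that is independent in each class, and $K_{jkl}=\gamma u_ju_ku_l$ for such a triple. For that triple,

$$u_j=\sqrt{\frac{C_{jk}C_{jl}}{C_{kl}}},\qquad \gamma=\frac{K_{jkl}}{\sqrt{C_{jk}C_{jl}C_{kl}}}.\tag{1}$$

Then $g=(\gamma^2+4)^{-1/2}$, $z_0=(\gamma-1/g)/2$, $z_1=(\gamma+1/g)/2$, and

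$$\begin{gathered}\pi_1=\frac{1-\gamma g}{2},\qquad p_{+j}=\mu_j+u_jz_0,\qquad p_{-j}=1-\mu_j-u_jz_1,\\ q_{+j}=\pi_1+\frac{gu_j}{\mu_j},\qquad q_{-j}=\pi_0+\frac{gu_j}{1-\mu_j}.\end{gathered}\tag{2}$$

Assume $n\ge2d+3$, which holds whenever $n\ge N$. A greedy choice then places every detector in a triple that spans no edge of $G$.

*1) Dependency-graph and vendor models:* Fix one such triple for each $j$. The map $\Psi_G$ applies (1)–(2) to these triples, taking $\pi_1$ from the triple of detector 1.

*2) Markov model:* Write $\log P_c(x)=\text{const}+\sum_{S\ne\emptyset}\beta_{c,S}\prod_{j\in S}x_j$. Separability in $jk$ means that $\beta_{c,S}=0$ whenever $S\supseteq\{j,k\}$. So the model for $G$ is parametrized by the vector $\eta$ consisting of $\pi_1$ and the coefficients of cliques. The admissible $\eta$ form an open set.

Fix one edgeless triple and condition on a value of the other $n-3$ decisions. The three remaining decisions are independent within each class, and each has a higher alarm probability in class 1. Thus (1)–(2) recover the conditional class proportions and conditional class laws. Doing this for every conditioning value recovers $Q_0$ and $Q_1$, from which we read off $\eta$. This defines a map $\tilde\eta$, smooth near each admissible mixture $Q_\eta$, with

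$$\tilde\eta(Q_\eta)=\eta.\tag{3}$$

Let $s_\eta=\nabla_\eta\log Q_\eta$ and $J_\eta=E_{Q_\eta}[s_\eta s_\eta^\top]$. Differentiating (3) shows that $\eta\mapsto Q_\eta$ has injective derivative, so $J_\eta$ is invertible. For a law $R$, we take one scoring step [10] from $\tilde\eta=\tilde\eta(R)$:

$$\Psi_G(R)=\theta\Big(\tilde\eta+J_{\tilde\eta}^{-1}\sum_xR(x)s_{\tilde\eta}(x)\Big).\tag{4}$$

### C. Selecting the Graph

Define the *margin* $\kappa(\omega)$ as follows.

- In the Markov model, it is the least of the numbers $Q_c(x)$ and the numbers $Q_1(x^j)Q_0(x)-Q_1(x)Q_0(x^j)$ with $x_j=0$.
- In the other models, it is the least of $\pi_0$, $\pi_1$ and the numbers $1-p_{+j}-p_{-j}$.

For each graph $G$ allowed by the model, let $\Omega_G$ be the set of configurations, including boundary ones, that satisfy the polynomial independence equations of $G$. This set is compact, and a member is admissible exactly when its margin is positive. With $\max\emptyset=-\infty$, put

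$$\hat\kappa_G=\max\{\kappa(\omega):\omega\in\Omega_G,\ \|Q_\omega-\hat Q\|_\infty\le m^{-1/3}\}.$$

Retain the graphs with $\hat\kappa_G\ge\frac12\max_{G'}\hat\kappa_{G'}>0$. Let $\hat G$ be a retained graph with the fewest edges, with ties broken by a fixed order. Our estimator is $\hat\theta=\Psi_{\hat G}(\hat Q)$.

### D. Investigating Statistical Properties

Call an estimator *consistent* if it converges in probability to $\theta$ for every admissible configuration and every label sequence with $m_1/m\to\pi_1$.

***Theorem 2:*** *Under Assumptions 1 and 2, a consistent estimator exists if and only if $n\ge N$. When $n\ge N$, the estimator $\hat\theta$ is consistent. If in addition $m_1=\pi_1m+o(\sqrt m)$, the following hold.*

1) *There is a nonrandom graph $G^*$ with $\Pr(\hat G=G^*)\to1$, and*

$$\sqrt m(\hat\theta-\theta)\Rightarrow \mathcal N(0,\Sigma),\qquad \Sigma=\pi_0\operatorname{Cov}_{P_0}\psi(X)+\pi_1\operatorname{Cov}_{P_1}\psi(X).$$

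*Here $\psi(x)$ is the derivative of $\Psi_{G^*}$ at $Q$ in the direction $e_x-Q$, and $e_x$ is the point mass at $x$.*

2) *In the Markov model, $G^*$ is the smallest graph for which $P_0$ and $P_1$ are both Markov. In its parametrization,*

$$\Sigma=\dot\theta J_\eta^{-1}\dot\theta^\top-\pi_0\pi_1bb^\top,\qquad \dot\theta=\frac{\partial\theta}{\partial\eta},\quad b=\frac{\partial\theta}{\partial\pi_1}.\tag{5}$$

*Remark 3:* The first term of (5) is the Cramér–Rao matrix for sampling from $Q$ when $G^*$ is known. The second arises because the true labels are fixed, and it vanishes in the coordinates $p_{\pm j}$. In particular, if the detectors happen to be independent, allowing for Markov dependence costs nothing asymptotically. Substituting estimates into (5) gives asymptotic confidence intervals. In the other models, $\operatorname{Cov}_Q\psi\succeq\Sigma$ gives conservative ones.

### E. A Polynomial-Time Estimator

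Let $\hat\theta_{j;kl}$ be the five metrics obtained by applying (1)–(2) to the empirical moments of $(j,k,l)$ and clipping to $[0,1]$. Define, coordinatewise,

$$\check\theta_j=\operatorname*{median}_{k\ne j}\ \operatorname*{median}_{l\ne j,k}\ \hat\theta_{j;kl}.$$

Assemble these into $\check\theta$, taking $\pi_1$ from $j=1$. This takes $O(mn^3)$ operations and uses neither $G$ nor $d$. Medians of triple estimates were used against unmodeled dependence in [11], and nested medians are due to Siegel [12].

***Theorem 3:*** *Let the files be independent, each with its own law. Let $P_c$ be the average of these laws over class $c$, and let $\pi_1=m_1/m$. Suppose that this configuration satisfies the dependency-graph model and that $n\ge4d+3$. Put $v=\min_ju_j$. There is an absolute constant $C$ such that, for $0<\alpha<1$, with probability at least $1-\alpha$,*

$$\|\check\theta-\theta\|_\infty\le\frac{C}{v^3}\sqrt{\frac{\log(2n^3/\alpha)}{m}}.$$

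## IV. Application

The VirusTotal panel of [1] has 47 detectors. Table I lists the thresholds and the dependence that a panel of this size can tolerate. We have not reanalyzed the data.

TABLE I. THE NUMBER $N$ OF DETECTORS THAT IS NECESSARY AND SUFFICIENT

| Model | $d=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | Largest $d$ for $n=47$ |
|---|---|---|---|---|---|---|---|
| Vendor | 3 | 5 | 7 | 9 | 11 | 13 | 22 |
| Markov | 3 | 5 | 9 | 11 | 13 | 17 | 16 |
| Dependency graph | 3 | 5 | 11 | 13 | 19 | 21 | 11 |

If $G$ were given, the worst-case threshold would be $2d+3$ in all three models. Section III-B proves sufficiency. For $n\le2d+2$, the counterexamples in the Appendix can use the same two cliques for both configurations.

*Insight 1: For large $d$, ignorance of the graph multiplies the number of detectors needed by $1$ for vendor groups, by $4/3$ for Markov dependence, and by $2$ for dependency graphs.*

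## V. Discussion

### A. Real-World Implications

In [1], two detectors are discarded because each appears to share a vendor with another. Theorem 2 shows that such relationships need not be discovered in advance. A bound on the number of partners per detector is enough. Conversely, if the panel is too small for that bound, collecting more files cannot guarantee correct estimates.

### B. Further Comparison With [7] and [8]

Varma *et al.* [7] study Ising dependence within disjoint clusters. Their identifiability condition is $n\ge40.96\,d^2\rho^2$, where $\rho$ measures the heterogeneity of the covariances. Theorem 1 gives a linear, exact threshold for arbitrary graphs of degree $d$, with no heterogeneity factor.

Mazaheri *et al.* [8] recover a directed graph up to Markov equivalence for generic parameters. For two classes their condition is $n\ge4d^3+6d^2+8d+4$. Their model and target differ from ours, and they allow more classes, so neither result contains the other.

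### C. Limitations

First, the graph selection in Section III-C is exhaustive, and we claim a polynomial running time only in Theorem 3. Second, the limits in Theorem 2 hold at each fixed configuration and are not claimed to be uniform. Third, the Markov threshold relies on monotonicity of the likelihood ratio. Fourth, a factor that affects all detectors at once, such as packing, generally violates Assumption 2.

## VI. Related Work

The independent model goes back to Dawid and Skene [2]. Allman *et al.* [5] identify mixtures from three known independent blocks, and Egami and Shin [13] use such blocks for debiased inference. Stanghellini and Vantaggi [6] characterize local identifiability for a known Markov graph. Conditioning to produce an independent triple, as in Section III-B, appears in [14]. Our construction for dependency graphs uses the parametrization by moments of connected sets due to Drton and Richardson [15].

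Unknown dependence has also been modeled by latent groups [16], by blocks shared across classes in high dimensions [17], and by Ising models fitted with EM [18]. Ma and Olshevsky [19] allow some annotators to be adversarial while the rest are independent. In our setting every detector may have dependent partners.

## VII. Conclusion

We replaced the biased limit theorem for independent detectors by a correctly centered one that allows unknown dependence of bounded degree. In each of three models it holds with the smallest possible number of detectors. Polynomial-time estimation at the Markov threshold and the extension to more than two classes remain open.

## Appendix: Proofs of the Theorems

### A. Three Lemmas

*Lemma 1: Let $U,V$ be nowhere zero and separable on $\{0,1\}^2$, and suppose that $V/U$ changes whenever one coordinate is flipped. If $\alpha U+\beta V$ is separable, then $\alpha\beta=0$.*

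*Proof:* Put $f=V/U$. Separability of $f$ and of $\alpha+\beta f$ gives

$$f_{00}f_{11}=f_{01}f_{10},\qquad \alpha\beta(f_{00}+f_{11}-f_{01}-f_{10})=0.$$

If $\alpha\beta\neq0$, the two pairs have equal sums and products. Then $f_{00}\in\{f_{01},f_{10}\}$, a contradiction. ∎

Call a function on $\{0,1\}^3$ *balanced* if its product over the points of even weight equals its product over the points of odd weight. Separability in any one pair implies balance, by combining the equations on two opposite faces.

*Lemma 2: Let $U$ be positive and balanced on $\{0,1\}^3$, and let $h$ be strictly increasing in each coordinate. Up to scalar multiples, the span of $U$ and $Uh$ contains at most three positive balanced functions.*

*Proof:* A positive member of the span that is not a multiple of $U$ is a multiple of $U(h-t)$ with $t\notin[\min h,\max h]$. It is balanced exactly when $E(t)=O(t)$, where

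$$E(t)=\prod_{x\text{ even}}(h(x)-t),\qquad O(t)=\prod_{x\text{ odd}}(h(x)-t).$$

The polynomial $E-O$ has degree at most three and is nonzero at $t=h(000)$. It suffices to find one root in $[\min h,\max h]$, since at most two then lie outside.

Sort the eight points by $h$, with values $h_{(1)}\le\dots\le h_{(8)}$. Every initial segment is downward closed in the cube. Up to a permutation of the coordinates, the first four points therefore form one of two sets.

- They are $\{000,100,010,001\}$. The fourth point has weight one and the fifth has weight two.
- They are $\{000,100,010,110\}$. The fourth point is $110$ and the fifth is $001$.

In both cases the fourth and fifth points have opposite parity. So $E$ vanishes at one end of $[h_{(4)},h_{(5)}]$ and $O$ vanishes at the other. On this interval $EO\ge0$, because four factors are nonpositive and four are nonnegative. By continuity $|E|=|O|$ somewhere on the interval, and there $E=O$. ∎

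*Lemma 3: Let $A\neq\emptyset$, and let $U,V,W$ be nowhere-zero functions on $\{0,1\}^A$ with $U+V+W=0$. Suppose that $V/U$ changes whenever one coordinate is flipped. Color a pair red, blue or green if $V/U$, $W/U$ or $W/V$, respectively, is separable in it. If every vertex lies in at least $r\ge1$ red pairs and at least $r$ blue pairs, then $|A|\ge4r$.*

*Proof:* Each ratio of two of the functions is an injective function of $V/U$. The hypothesis on flips is therefore symmetric in $U,V,W$, and it suffices to prove (a) and (b) below for red and blue. Put $f=V/U$ and $w=W/U=-1-f$.

(a) *No pair has two colors.* This is Lemma 1 applied to $1$ and $f$.

(b) *If $jk$ and $jl$ have different colors, then $kl$ has the third color.* Let $jk$ be red and $jl$ be blue. Since $f(x^j)-f(x)=-(w(x^j)-w(x))\ne0$,

$$\frac{w(x)}{f(x)}=-\frac{f(x^j)/f(x)-1}{w(x^j)/w(x)-1}.$$

The numerator does not depend on $x_k$, and the denominator does not depend on $x_l$. So $w/f=W/V$ is separable in $kl$.

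Now fix a red pair $jk$, and let $\mathcal R(\cdot)$ and $\mathcal B(\cdot)$ denote red and blue neighborhoods. We show that $\mathcal R(j),\mathcal B(j),\mathcal R(k),\mathcal B(k)$ are pairwise disjoint.

By (a), the two neighborhoods of one vertex are disjoint. If $i\in\mathcal B(j)$, then $ik$ is green by (b), so $i\notin\mathcal R(k)\cup\mathcal B(k)$. Likewise $\mathcal B(k)$ misses $\mathcal R(j)$.

Finally, suppose that $i\in\mathcal R(j)\cap\mathcal R(k)$, and pick $l\in\mathcal B(i)$. By (a), $l\notin\{j,k\}$. By (b) at $i$, both $jl$ and $kl$ are green. By (b) at $j$, the pair $kl$ is also blue, which contradicts (a). The four sets are thus disjoint, and each has at least $r$ elements. ∎

### B. Theorem 1: Sufficiency

Take two admissible configurations with graphs $G,G'$ and the same mixture $Q$, and let $n\ge N$. Primes refer to the second configuration. Let $F$ be the graph of pairs that are non-edges of both $G$ and $G'$. Its minimum degree is at least $n-1-2d\ge2$.

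*1) Markov model:* Write $\mathbf q=(Q_0,Q_1)$ as a row vector, and let $h=Q_1/Q_0$. Suppose for a contradiction that $\mathbf q\ne\mathbf q'$.

*Step 1: Transfer matrices.* The vectors $\mathbf q(x)$ and $\mathbf q(x^j)$ are linearly independent because $h(x)\ne h(x^j)$. The same holds for $\mathbf q'$. Hence there is a unique invertible matrix $T_j(x)$ with

$$\mathbf q'(x)=\mathbf q(x)T_j(x),\qquad \mathbf q'(x^j)=\mathbf q(x^j)T_j(x).$$

It does not depend on $x_j$. Its rows sum to one, because $Q_0+Q_1=Q_0'+Q_1'$. We record the following fact.

($*$) *If each column of $T_j(x)$ contains a zero, then $T_j(x)$ is the identity.*

Indeed, the matrix is then a permutation matrix. The swap would give $h'=1/h$ at $x$ and $x^j$, whereas $h$ and $h'$ are both strictly increasing.

Next, define the invertible matrix

$$R_k(x)=\begin{pmatrix}1&Q_0(x^k)/Q_0(x)\\1&Q_1(x^k)/Q_1(x)\end{pmatrix}.$$

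We have $\mathbf q(x)R_k(x)=(Q(x),Q(x^k))=\mathbf q'(x)R_k'(x)$. If $jk\in F$, then neither $R_k$ nor $R_k'$ depends on $x_j$, and so

$$T_j=R_k(R_k')^{-1}.$$

The right side does not involve $j$. Consequently $T_j=T_l$ whenever $j$ and $l$ are joined by a walk of even length in $F$.

*Step 2: $F$ is connected and bipartite.* If $F$ has an odd cycle, then $T_j=T_k$ for an edge $jk$ of that cycle. This matrix is constant on each square in the coordinates $j,k$. On such a square, each $Q_c'$ is therefore a separable linear combination of $Q_0$ and $Q_1$. Lemma 1 and ($*$) give $\mathbf q'=\mathbf q$ on every square, a contradiction.

So $F$ is bipartite, and each component has at least $2(n-1-2d)$ vertices. Two components would force $3n\le8d+4$. But $3L\ge4d+2$, so $3n\ge8d+7$. Hence $F$ is connected.

Let $A$ be its larger side. Then $|A|\ge L+1>4(d+1)/3$, so

$$r:=|A|-1-d>|A|/4.\tag{6}$$

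*Step 3: A three-term relation.* The matrices $T_j$ with $j\in A$ are all equal to one matrix $T$, which therefore does not depend on $x_A$. Fix the coordinates outside $A$ at a value for which $T$ is not the identity. From now on, regard all functions as functions of $x_A$. Then $Q_0'$ and $Q_1'$ lie in the span of $Q_0$ and $Q_1$.

Every vertex of $A$ has at least $r\ge1$ non-neighbors within $A$ in each of $G$ and $G'$. Choose a non-edge $jk$ of $G$ and a non-edge $jl$ of $G'$ inside $A$. Since $A$ spans no edge of $F$, we have $k\ne l$.

On a cube in the coordinates $j,k,l$, all four functions $Q_0,Q_1,Q_0',Q_1'$ are balanced. By Lemma 2, two of them are proportional there. They are then proportional on all of $\{0,1\}^A$, because $Q_0$ and $Q_1$ are linearly independent on that cube. The two must come from different configurations, say $Q_c\propto Q'_{c'}$.

Write $Q'_{1-c'}=\alpha Q_c+\beta Q_{1-c}$. Invertibility of $T$ gives $\beta\ne0$, and ($*$) gives $\alpha\ne0$. Apply Lemma 3 to

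$$U=\alpha Q_c,\qquad V=\beta Q_{1-c},\qquad W=-Q'_{1-c'}.$$

The ratio $V/U$ is a multiple of $h$ or $1/h$, so it changes under every flip. The non-edges of $G$ are red. Since $U\propto Q'_{c'}$, the non-edges of $G'$ are blue. Hence $|A|\ge4r$, contradicting (6). This proves $\mathbf q=\mathbf q'$, which is part 1.

*2) Dependency-graph model:* It suffices to show that $F$ is connected and contains a triangle. Indeed, (1) then gives $\gamma=\gamma'$, and $u_j=u_j'$ on the triangle. The identity $u_ju_k=C_{jk}=u_j'u_k'$ spreads this equality along the edges of $F$. Then (2) gives $\theta=\theta'$.

Since $n\ge4d+1$, the minimum degree of $F$ is at least $(n-1)/2$, so $F$ is connected. If $d$ is even, then $n\ge4d+3$. The minimum degree then exceeds $n/2$, so every edge lies in a triangle.

If $d$ is odd, no graph on an odd number of vertices is $d$-regular. Among any $4d+1$ vertices, some vertex $j$ therefore has at most $d-1$ neighbors in $G$, and so at least $2d+1$ neighbors in $F$. Take $2d+1$ of those neighbors. By the same parity argument, one of them is adjacent in $G\cup G'$ to at most $2d-1$ of the other $2d$. This gives an edge of $F$ that forms a triangle with $j$.

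*3) Vendor model:* Form a bipartite multigraph whose nodes are the groups of $G$ and the groups of $G'$. Each detector is an edge joining its two groups. There are at least $2d+3$ edges and all degrees are at most $d+1$, so no two nodes cover all the edges.

By König's theorem, a maximum matching in a bipartite graph has the size of a minimum vertex cover. So there is a matching of size three, which is a triangle of $F$. Any other detector shares a group with at most two vertices of this triangle, so it is adjacent in $F$ to the third. Thus $F$ is connected, and we conclude as in the previous case. ∎

### C. Theorem 1: Necessity

Let $n\le2L$. Split the detectors into sets $A$ and $B$, each of size at most $L$.

*1) Markov model:* We first construct a strictly increasing function $\lambda:\{0,1\}^A\to(0,21]$ such that each of $\lambda$ and $1+\lambda$ is separable outside some graph of degree at most $d$. If $|A|\le d+1$, any strictly increasing function with this range works, with the complete graph.

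Otherwise put $r=|A|-1-d\ge1$. The bound $|A|\le4(d+1)/3$ gives $|A|\ge4r$. Split $A$ into parts $A_1,\dots,A_4$ of size at least $r$. Let $\bar x_i$ be the mean of the coordinates in $A_i$, and set

$$y_1=\bar x_1,\qquad y_2=3-\bar x_2,\qquad y_3=4+\bar x_3,\qquad y_4=7-\bar x_4.$$

Then $y_1<y_2<y_3<y_4$, with gaps of at least one. Define $\lambda$ by the first formula below. The second is the classical cross-ratio identity, which follows by expansion:

$$\lambda=\frac{(y_4-y_1)(y_3-y_2)}{(y_2-y_1)(y_4-y_3)},\qquad 1+\lambda=\frac{(y_3-y_1)(y_4-y_2)}{(y_2-y_1)(y_4-y_3)}.$$

We have $0<\lambda\le21$. The derivatives of $\log\lambda$ in $y_1,\dots,y_4$ have signs $+,-,+,-$, so $\lambda$ is strictly increasing in $x$.

The function $\lambda$ is separable in the pairs between $A_1$ and $A_3$ and between $A_2$ and $A_4$. The function $1+\lambda$ is separable in the pairs between $A_1$ and $A_4$ and between $A_2$ and $A_3$. In each case the remaining pairs form a graph of degree at most $|A|-1-r=d$.

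Carry out the same construction on $B$ and complement every coordinate. This gives a strictly decreasing function $\nu(x_B)$ with the same separability properties. With $Z=\sum_x(1+\lambda(x_A)+\nu(x_B))$, set

$$(Q_0,Q_1)=\frac{(1+\nu,\ \lambda)}{Z},\qquad (Q_0',Q_1')=\frac{(\nu,\ 1+\lambda)}{Z}.$$

Both likelihood ratios are strictly increasing. Each configuration is Markov for a disjoint union of two graphs of degree at most $d$. The mixtures agree, and $\pi_1'-\pi_1=2^n/Z\ge1/43$. This proves part 2.

*2) The other models:* Choose allowed graphs $G,G'$ on $A$ whose union is complete. In the vendor model, take both to be complete. In the dependency-graph model, restrict the following graphs on $L$ vertices.

- For even $d$, take the circulant graph on $\mathbb Z_{2d+1}$ with differences $\pm1,\dots,\pm d/2$, and its complement.
- For odd $d$, take $K_{d,d}$ and its complement.

The prescribed values determine $\mu_j,u_j,z_0,z_1$. Let $\pi_1'$ be close to $\pi_1$, with corresponding values $z_0',z_1'$. We define an affine function $w_S(t)$ for each $S\subseteq A$. Put $w_\emptyset=1$ and $w_{\{j\}}(t)=u_jt$. For $|S|\ge2$, proceed recursively.

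- If $G[S]$ is disconnected, $w_S$ agrees at $z_0$ and $z_1$ with the product of the functions $w$ of its components.
- If $G'[S]$ is disconnected, $w_S$ agrees at $z_0'$ and $z_1'$ with the product of the functions $w$ of its components.
- Otherwise, $w_S$ agrees at $z_0$ and $z_1$ with $\prod_{j\in S}w_{\{j\}}$.

The first two cases exclude each other, because the complement of a disconnected graph is connected.

The products $\prod_{j\in S}(x_j-\mu_j)$ form a basis for the functions on $\{0,1\}^A$. So there is a unique signed measure $M_t^A$ under which they have integrals $w_S(t)$. It has mass one, is affine in $t$, and depends continuously on $(t,\pi_1')$.

When $\pi_1'=\pi_1$, induction gives $w_S(z_c)=\prod_{j\in S}u_jz_c$. In that case $M^A_{z_c}$ is the positive product law with means $\mu_j+u_jz_c$. For $\pi_1'\neq\pi_1$ close enough, all four measures $M^A_{z_c}$ and $M^A_{z_c'}$ are therefore probability laws.

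The moments of $M^A_{z_c}$ multiply over the components of $G[S]$ for every $S$. Hence all mixed moments of two sets with no edge between them factor, and these sets are independent. The same holds for $M^A_{z'_c}$ and $G'$.

Repeat the construction on $B$, using the same $\pi_1'$ and no edges between $A$ and $B$. Set

$$P_c=M^A_{z_c}\otimes M^B_{z_c},\qquad P_c'=M^A_{z_c'}\otimes M^B_{z_c'}.$$

Both configurations are admissible, and the first has the prescribed metrics. The measure $M_t^A\otimes M_t^B$ is quadratic in $t$. The two-point laws $(\pi_c,z_c)$ and $(\pi_c',z_c')$ both have mean zero and variance one. Thus the mixtures agree.

Finally, $z_0=-\sqrt{\pi_1/\pi_0}$ and $z_1=\sqrt{\pi_0/\pi_1}$ are strictly monotone in $\pi_1$. So every class mean $\mu_j+u_jz_c$ changes. This proves part 3. ∎

### D. Theorem 2

*Impossibility.* Let $n<N$, and take two configurations from Theorem 1 with the same $Q$ and $\pi_1\ne\pi_1'$. Draw the true labels independently with mean $\pi_1$. By the strong law and dominated convergence, a consistent estimator of the proportion converges to $\pi_1$ in probability. Under the second configuration it likewise converges to $\pi_1'$. In both cases the data are independent draws from $Q$, a contradiction.

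*Selection.* Let $n\ge N$. Call $G$ *valid* if some admissible member of $\Omega_G$ has mixture $Q$. By Theorem 1, all these members have the true metrics and the true margin $\kappa^*>0$. For valid $G$, the map $\Psi_G$ is smooth near $Q$ and $\Psi_G(Q)=\theta$.

Suppose that $m_1/m\to\pi_1$, so that $\hat Q\to Q$ in probability. Along any sequence on which $\hat Q\to Q$, a limit point of maximizers defining $\hat\kappa_G$ lies in $\Omega_G$ and has mixture $Q$. By compactness and continuity, for every $\epsilon>0$ and with probability tending to one,

$$\hat\kappa_G\le\kappa^*+\epsilon\ \text{ for valid }G,\qquad \hat\kappa_G\le\epsilon\ \text{ for all other }G.$$

The configuration $(m_1/m,P_0,P_1)$ has mixture $E\hat Q$, which is within $O_P(m^{-1/2})$ of $\hat Q$. Its margin tends to $\kappa^*$. Hence $\max_G\hat\kappa_G\to\kappa^*$ in probability, and $\hat G$ is valid with probability tending to one. There are finitely many graphs, so $\hat\theta$ is consistent.

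If $m_1=\pi_1m+o(\sqrt m)$, then $\|\hat Q-Q\|_\infty\le m^{-1/3}$ with probability tending to one. On that event every valid graph has $\hat\kappa_G\ge\kappa^*$. So with probability tending to one the retained graphs are exactly the valid ones, and $\hat G$ equals a fixed valid graph $G^*$.

*Limit law.* The vector $m\hat Q$ is a sum of two independent multinomial vectors. Hence $\sqrt m(\hat Q-Q)$ converges to a centered normal vector with covariance $\sum_c\pi_c(\operatorname{diag}P_c-P_cP_c^\top)$. The delta method applied to $\Psi_{G^*}$ proves part 1.

*Markov covariance.* By Theorem 1, an allowed graph is valid exactly when it contains every pair in which $P_0$ or $P_1$ is not separable. These pairs therefore form $G^*$.

Differentiate (4) at $Q$, using $E_Qs_\eta=0$ and $E_Q\nabla s_\eta=-J_\eta$. The terms containing the derivative of $\tilde\eta$ cancel, leaving $\psi=\dot\theta J_\eta^{-1}s_\eta$. Thus $\operatorname{Cov}_Q\psi=\dot\theta J_\eta^{-1}\dot\theta^\top$.

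The $\pi_1$-coordinate of $s_\eta$ is $(P_1-P_0)/Q$. Hence $E_{P_1}s_\eta-E_{P_0}s_\eta$ is the $\pi_1$-column of $J_\eta$, and so $E_{P_1}\psi-E_{P_0}\psi=b$. The law of total covariance gives (5). ∎

### E. Theorem 3

Put $\epsilon=\sqrt{\log(2n^3/\alpha)/(2m)}$. The files are independent and $E\hat Q=Q$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all empirical raw moments of order at most three are within $\epsilon$ of their values under $Q$. On this event,

$$|\hat\mu_j-\mu_j|\le\epsilon,\qquad|\hat C_{jk}-C_{jk}|\le3\epsilon,\qquad|\hat K_{jkl}-K_{jkl}|\le13\epsilon.$$

Because of the clipping, we may assume that $\epsilon/v^3$ is below a small absolute constant. All implied constants below are absolute.

Consider an edgeless triple. Its covariances are at least $v^2$, so (1) estimates $u_j$ with relative error $O(\epsilon/v^2)$. Since $|\gamma|\le1/g\le1/v$, it estimates $\gamma$ with error $O(\epsilon/v^3)$.

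The functions $\pi_1$, $z_0$, $z_1$ and $\log g$ of $\gamma$ are 1-Lipschitz. Furthermore, $u_j\le1$, $|u_jz_c|\le1$, and

$$\min(\mu_j,1-\mu_j)\ge\pi_0\pi_1(1-p_{+j}-p_{-j})=gu_j\ge v^2.$$

So each product $u_jz_c$ is estimated with error $O(\epsilon/v^3)$. The two ratios $gu_j/\mu_j$ and $gu_j/(1-\mu_j)$ are at most one and are estimated with relative error $O(\epsilon/v^3)$. By (2), every edgeless triple estimates all five metrics within $O(\epsilon/v^3)$.

If more than half of a list lies in an interval, so does its median. Fix $j$ and a non-neighbor $k$. At least $n-2-2d>(n-2)/2$ choices of $l$ give an edgeless triple, so the inner median obeys the same bound. At least $n-1-d>(n-1)/2$ choices of $k$ are non-neighbors of $j$, so the outer median obeys it too. ∎
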